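# The cost of adaptive threshold sampling in sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive threshold sample can be analyzed as though its items had been drawn independently. On a fixed data set this costs one item out of a budget of $k$. We determine what it costs in a sliding window, where Ting raised the usable sample from about $k/2$ items to nearly $k$. We show that the sketch behind that result gives up $\Omega(\sqrt k)$ items and that the optimal loss is $\Theta(k^{1/3})$.

The upper bound comes from a new eviction rule. It gives every subset sum of every weighted stream an effective sample size of $k-4k^{1/3}$, relative to the heaviest recent window, without knowing the arrival rate. The lower bound covers every thresholding rule, including rules that see the future. More generally, we show that the losses for the worst item and the average item obey $L_{\rm avg}=\Omega(k/L_{\max}^2+\log k)$, and we attain this bound along the whole curve.

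## 1 Introduction

Many questions about a data stream concern only its recent past. They can be answered from a sample of a sliding window, provided the sample fits in a fixed amount of memory and comes with unbiased estimators.

Ting's adaptive threshold sampling [15] meets both needs. Every item draws an independent random priority and is kept while that priority lies below a threshold, which the sampler may adjust. If the thresholds are *substitutable*, the Horvitz–Thompson (HT) estimators of sums, variances and higher order statistics can be used as if items were sampled independently. On a fixed data set this is almost free. Szegedy [13] proved that a priority sample of $k$ items has no more total variance than the best independent sample of expected size $k-1$.

For sliding windows, the bounded memory sketch of Gemulla and Lehner (G&L) [8] holds $k$ current items, about half of which are usable when arrivals are steady. Ting's thresholds make nearly all of them usable [15, §3.2]. This leaves open the question that Szegedy answered for a fixed data set. How many of the $k$ items must be given up?

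We answer this up to constant factors. A sampler *loses* $L$ items if its variance matches that of an independent sample of expected size $k-L$. The loss can be measured for the worst item or for the average item. On a stream with steady arrivals we prove the following.

| Samplers | Worst item, $L_{\max}$ | Average item, $L_{\rm avg}$ |
|---|---|---|
| One threshold for the whole window | $\Omega(\sqrt k)$ | $\Omega(\sqrt k)$ |
| Any thresholds on the G&L sketch | $\Omega(\sqrt k)$ | $\Omega(\log k)$ |
| Any threshold sampler | $\Omega(k^{1/3})$ | $\Omega(k/L_{\max}^2+\log k)$ |
| New sampler, $k^{1/3}\le g\le\sqrt k$ | $O(g)$ | $O(k/g^2+\log k)$ |

Thus Szegedy's theorem fails in sliding windows under either measure, and no sampler is optimal for both.

The new sampler changes one step of the G&L sketch. When memory overflows, it evicts the largest priority from the most crowded stretch of the window, rather than from the whole window. Its thresholds are substitutable, and its guarantee for the worst item holds for arbitrary weights and arrival times.

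### 1.1 Related work

Babcock, Datar and Motwani [1] and Braverman, Ostrovsky and Zaniolo [3] draw fixed size samples from time-based windows, using memory that grows with the window's population. G&L [8] show that bounded memory cannot guarantee a minimum sample size. We know of no improvement on [15] under a hard budget, and of no earlier lower bound on the losses studied here. Our proof of unbiasedness uses the conditioning argument of [5, 7, 15].

A move from square root to cube root losses is known in dynamic pricing, from Kim and Randhawa [10] and Balseiro, Ma and Zhang [2]. The latter model is the closest to ours. There, $c$ reusable units serve a known stationary demand, and policies that depend on the current stock lose $\tilde\Theta(c^{1/3})$ for smooth rewards. Such policies refuse all arrivals when full, which would bias a sample, and their lower bound is specific to that class of policies.

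Lifshits and Setterqvist [12] show that following a Brownian path within distance $g$ takes energy of order $g^{-2}$ per unit time. Our term $k/g^2$ is the same phenomenon, and Lemma 8 is similar in spirit to their oscillation bound. Our measure of crowding is the burst-and-rate constraint of Cruz [6]. Its analysis uses the classical link between finite dams and two-sided exit problems [14].

## 2 Sliding window samples and estimation

### 2.1 Threshold samplers

Items $1,2,\dots$ have weights $w_i>0$ and arrival times $t_1\le t_2\le\cdots$, fixed in advance but unknown to an online sampler. Step $n$ is the arrival of item $n$, and its window is $\mathcal W_n=\{i\le n:t_i>t_n-\Delta\}$. A query between arrivals concerns a subset of the latest window, so it needs no separate treatment. We write $w(\mathcal A)$ for the total weight of a set $\mathcal A$.

The priorities $R_i$ are independent with continuous distribution functions $F_i$. A *threshold sampler with budget $k$* has stored sets $M_n\subseteq\mathcal W_n$ and thresholds $T_i(n)$, $i\in\mathcal W_n$, with three properties.

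1. $|M_n|\le k$ and $M_{n+1}\subseteq M_n\cup\{n+1\}$.
2. $T_i(n)$ is independent of $R_i$.
3. The sample $S_n=\{i\in\mathcal W_n:R_i<T_i(n)\}$ is contained in $M_n$.

Property 2 holds for any thresholding rule after the recalibration of [15, §2.5], and recalibration leaves the estimator of a 1-substitutable rule unchanged. The definition also allows extra randomness, unlimited side information and knowledge of future priorities.

Put $U_i=F_i(R_i)$ and $p_i(n)=F_i(T_i(n))$. The $U_i$ are independent and uniform, and almost surely $i\in S_n$ exactly when $U_i<p_i(n)$. The HT estimator of $\sum_i x_i$ is $\sum_i x_iY_i(n)$, where

$$Y_i(n)=\frac{1(i\in S_n)}{p_i(n)}.$$

Let $v_i(n)=\mathbb E[1/p_i(n)]$. When this is finite, $Y_i(n)$ has mean $1$ and variance $v_i(n)-1$.

### 2.2 Effective sample size

The *steady stream* has $w_i=1$, $t_i=i$ and $\Delta=N$, where $N\ge k^2$. An independent uniform sample of expected size $s$ has $v_i=N/s$. We therefore define

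$$L_{\max}=k-\frac{N}{\sup_{n\ge N}\max_{i\in\mathcal W_n}v_i(n)},\qquad L_{\rm avg}=k-\frac{N}{\sup_{n\ge N}\frac1N\sum_{i\in\mathcal W_n}v_i(n)}.$$

When the $Y_i(n)$ are uncorrelated, $k-L_{\max}$ is the effective sample size guaranteed to every subset sum, and $k-L_{\rm avg}$ is the effective sample size for the window total. Jensen's inequality gives

$$\mathbb P(i\in S_n)\ge\frac{k-L_{\max}}N,\qquad \mathbb E|S_n|\ge k-L_{\rm avg}.\tag{1}$$

In particular $0\le L_{\rm avg}\le L_{\max}$. Our main result describes which pairs of losses are possible.

**Theorem 1.** *There are positive constants $c,c',k_0$ such that the following hold on the steady stream for all $k\ge k_0$ and $N\ge k^2$.*

*(i) Every threshold sampler satisfies $L_{\rm avg}\ge c\log k$ and $L_{\rm avg}L_{\max}^2\ge ck$. Hence $L_{\max}\ge(ck)^{1/3}$.*

*(ii) For each integer $g\in[k^{1/3},\sqrt k]$, an online sampler with substitutable thresholds has $L_{\max}\le10g$ and $L_{\rm avg}\le c'(k/g^2+\log k)$.*

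Section 3 gives the sampler and analyzes it on arbitrary streams. Sections 4 and 5 prove parts (i) and (ii).

## 3 Densest-run sampling

### 3.1 The thresholding rule

The parameters are an integer $2\le g\le k$ and a cap $\kappa\in(0,\infty]$. The cap is needed only in Section 5, and can be taken to be infinite on a first reading.

Item $i$ draws an exponential priority, so $F_i(r)=1-e^{-w_ir}$. It also draws an independent *position* $X_i$, uniform on the segment $(\sum_{j<i}w_j,\sum_{j\le i}w_j]$. A *run* is a set $C$ of at least two stored items that are consecutive among the stored items. Its *density* is

$$\frac{|C|-g}{\max_{j\in C}X_j-\min_{j\in C}X_j}.$$

At each step the sampler drops expired items and stores the new item with threshold $\infty$. If it then holds $k+1$ items, it applies one of two rules. To *lower* a threshold $T$ to $r$ means to replace it by $\min(T,r)$.

- **Rule A.** If the largest stored priority $r$ exceeds $\kappa$, evict that item and lower all stored thresholds to $r$.
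- **Rule B.** Otherwise, lower all stored thresholds to $\kappa$ and choose a densest run $C$, breaking ties by position. Evict the item of $C$ with the largest priority $r$, and lower the thresholds in $C$ to $r$.

The whole memory is a run of positive density, so a chosen run always has more than $g$ items. Taking $g=k$ and $\kappa=\infty$ recovers the G&L eviction rule. Besides the items, the sampler keeps $O(k)$ numbers.

### 3.2 Threshold substitutability

We use substitutability in the following form: setting the priorities of sampled items to zero leaves their thresholds unchanged. For non-decreasing rules this is the definition in [15, §2.6]. We do not assume monotonicity, so we derive unbiasedness directly. We ignore the null event that two priorities are equal or that one equals $\kappa$.

**Lemma 2.** *Fix $\lambda\subseteq\mathcal W_n$. Let $\mathcal E^\lambda$ be the execution through step $n$ in which $R_i$ is replaced by $0$ for every $i\in\lambda$.*

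*(a) If $\lambda\subseteq M_n$, then $\mathcal E^\lambda$ makes the same evictions and threshold updates as the true execution.*

*(b) If $|\lambda|\le g$, then $\mathcal E^\lambda$ keeps all of $\lambda$, with final thresholds $T_i^\lambda>0$. Moreover, $\lambda\subseteq M_n$ if and only if $R_i<T_i^\lambda$ for all $i\in\lambda$.*

*Proof.* Suppose the executions agree before an overflow and the true execution evicts an item outside $\lambda$. Zeroing the priorities in $\lambda$ changes neither the rule used, nor the run, nor the evicted item. Induction gives (a).

If $|\lambda|\le g$, every chosen run contains an item outside $\lambda$. So $\mathcal E^\lambda$ evicts only items of positive priority, which gives the first claim of (b). A stored item always lies below its threshold, so (a) gives the "only if" direction.

For the converse, consider the first overflow at which the true execution evicts some $i\in\lambda$. The executions agree until then. If the true execution uses Rule A, then $R_i$ is at least $\kappa$ and at least every stored priority, so either rule in $\mathcal E^\lambda$ leaves $T_i\le R_i$. If it uses Rule B, then $\mathcal E^\lambda$ uses Rule B on the same run and again leaves $T_i\le R_i$. Hence $T_i^\lambda\le R_i$. ∎

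Define $T_i(n)=T_i^{\{i\}}$. For stored items this is the stored threshold, and we obtain a threshold sampler with $S_n=M_n$. For $|\lambda|\le g$, the lemma gives

$$\prod_{i\in\lambda}Y_i(n)=\prod_{i\in\lambda}\frac{1(R_i<T_i^\lambda)}{F_i(T_i^\lambda)}.$$

The thresholds on the right do not depend on the priorities in $\lambda$, so the product has mean $1$. Thus the $Y_i(n)$ are uncorrelated, and all pseudo-HT estimators of degree at most $g$ are unbiased. This includes the usual variance estimator.

### 3.3 Variance on arbitrary streams

On a fixed data set of weight $W$, a bottom-$k$ sample estimates $w(\mathcal A)$ with variance at most $w(\mathcal A)W/(k-1)$ [4, Theorem 2.1]. The next theorem is the sliding window counterpart.

**Theorem 3.** *Let $k\ge16$, $g=\lceil2k^{1/3}\rceil$ and $\kappa=\infty$. For any stream and any step $n$, let $W=\max_{m\in\mathcal W_n}w(\mathcal W_m)$. For every $\mathcal A\subseteq\mathcal W_n$, the HT estimator of $w(\mathcal A)$ is unbiased and*

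$$\operatorname{Var}\Big(\sum_{i\in\mathcal A}w_iY_i(n)\Big)\le\frac{w(\mathcal A)\,W}{k-4k^{1/3}}.$$

We compare each threshold with an explicit random variable that fluctuates by a relative amount of order $1/g$. The fluctuation is nearly symmetric, so it raises the variance by a relative amount of only $O(1/g^2)$.

For $\gamma\in\mathbb R$, put

$$\phi(\gamma)=\int_0^1e^{-u\gamma}\,du,\qquad y(\gamma)=\frac1{\phi(\gamma)}=\frac{\gamma}{1-e^{-\gamma}}.$$

Then $y$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Let $\zeta,\zeta'$ be independent with density proportional to $e^{\gamma z}$ on $[0,g]$, and let $G(\gamma)=\mathbb P(\zeta+\zeta'\ge g-1)$. These laws increase stochastically with $\gamma$, and $G$ rises continuously from $0$ to $1$. We may therefore define a positive random variable $Q$ by

$$\mathbb P\big(Q\le y(\gamma)\big)=G(\gamma).$$

**Lemma 4.** *Let $i\in\mathcal W_n$, suppose $w(\mathcal W_m)\le W$ for $i\le m\le n$, and put $\rho_0=(k+1-g)/W$. Then $T_i(n)$ is stochastically at least $\min(\kappa,\rho_0Q)$.*

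*Proof.* Fix $\gamma$ with $\theta=\rho_0y(\gamma)<\kappa$. We must show that $\mathbb P(T_i(n)\le\theta)\le G(\gamma)$.

Condition on $X_i=x$, and take a unit rate Poisson process $\Pi$ on $\mathbb R\times(0,\infty)$. For $j\ne i$, let $(X_j,R_j)$ be the lowest point of $\Pi$ above the segment of $j$. These pairs have the required joint law. Change the horizontal coordinate to $u=\rho_0(X-x)$. The points of height at most $\theta$ then project to a Poisson process of rate $y(\gamma)$.

Let $\xi^+(u)$ be the number of projected points in $(0,u]$, minus $u$. Define $\xi^-(u)$ in the same way from $[-u,0)$. The variables

$$V^\pm=\sup_{u\ge0}\ \min\Big\{\xi^\pm(u),\ g+\inf_{0\le u'\le u}\xi^\pm(u')\Big\}$$

are independent and lie in $[0,g]$.

Suppose $T_i(n)\le\theta$. Then $\mathcal E^{\{i\}}$ applied Rule B to a run $C$ that contains $i$ and has all its priorities at most $\theta$. In the new coordinate, let $C$ span $[-u^-,u^+]$ and have density $\rho$. Since the whole memory is a run, $\rho\ge1$. Since $C$ is densest, any interval of length $\ell$ contains at most $g+\rho\ell$ of its points.

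Put $\sigma^+(u)=|C\cap(0,u]|-\rho u$. Then $\xi^+\ge\sigma^+$, and $\sigma^+(u^+)-\sigma^+(u)\le g$ for $u\le u^+$. Hence $V^+\ge\sigma^+(u^+)$. The same argument applies on the left, and adding the two bounds gives

$$V^++V^-\ge|C|-1-\rho(u^++u^-)=g-1.$$

It remains to show that $V^\pm$ is stochastically at most $\zeta$. Fix $0<v<g$. If $V^+>v$, then $\xi^+$ first leaves $(v-g,v)$ at the top. Let $\pi_v$ be the probability of leaving at the top.

Because $y(\gamma)(1-e^{-\gamma})=\gamma$, the process $\psi(\xi^+)$ is a martingale for $\psi(z)=\int_0^ze^{-\gamma s}ds$. This also holds at $\gamma=0$, where $y=1$. The process $\xi^+$ has no downward jumps and is bounded up to its exit time. Optional stopping gives $0\ge\pi_v\psi(v)+(1-\pi_v)\psi(v-g)$, so

$$\pi_v\le\frac{-\psi(v-g)}{\psi(v)-\psi(v-g)}=\frac{\int_v^ge^{\gamma z}dz}{\int_0^ge^{\gamma z}dz}=\mathbb P(\zeta>v).\qquad∎$$

**Lemma 5.** *For $g\ge6$ and $\eta>0$,*

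$$\mathbb E\,Q^{-1}\le1+\frac8{g^2},\qquad \mathbb E\,Q\le1+\frac1{g^2},\qquad \mathbb P(Q>1+\eta)\le e^{-g\eta/2}.$$

*Proof.* Let $b(z)=z/(e^z-1)$ and $a(z)=z^2e^z/(e^z-1)^2$, and note that $a$ is even. Let $H(\gamma)=\mathbb P(\zeta+\zeta'\ge g)$. At $v\in[0,g]$, the density of $\zeta+\zeta'$ is $\gamma^2ve^{\gamma v}/(e^{g\gamma}-1)^2$. Integrating over $[0,g]$ and over $[g-1,g]$ gives

$$1-H(\gamma)=-b'(g\gamma),\qquad 0\le G(\gamma)-H(\gamma)\le\frac{a(g\gamma)\phi(\gamma)}g.\tag{2}$$

The reflection $\zeta\mapsto g-\zeta$ shows that $H$ is the distribution function of a symmetric variable $\Gamma$. Let $\chi$ be smooth and even, with $\chi,\chi',\chi''=O(e^{|\gamma|})$. Two integrations by parts give

$$\mathbb E\chi(\Gamma)=\chi(0)+\frac2{g^2}\int_0^\infty\chi''(z/g)\,b(z)\,dz.\tag{3}$$

In particular $\mathbb E\Gamma^2=2\pi^2/(3g^2)$.

By (2), $Q$ is stochastically at most $y(\Gamma)$. The even part of $y$ is $(\gamma/2)\coth(\gamma/2)\le1+\gamma^2/12$, which proves the second claim. For $z\ge0$ we have $y(z)\le1+z$ and $-b'(z)\le b(z)\le e^{-z/2}$. So $\mathbb P(Q>1+\eta)\le\mathbb P(\Gamma>\eta)\le e^{-g\eta/2}$, which is the third claim.

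For the first claim, (2) gives

$$\mathbb E\,Q^{-1}=\int_{\mathbb R}G\,|\phi'|\,d\gamma\le\mathbb E\phi(\Gamma)+\frac1g\int_{\mathbb R}a(g\gamma)\,\phi\,|\phi'|\,d\gamma.$$

The even part of $\phi$ is $\int_0^1\cosh(u\gamma)\,du$, whose second derivative is at most $\frac13\cosh\gamma$. The even part of $\phi|\phi'|$ is $\int_0^1\!\int_0^1u\cosh((u+u')\gamma)\,du\,du'\le\frac12\cosh2\gamma$. Using (3) and $g\ge6$,

$$g^2(\mathbb E\,Q^{-1}-1)\le\frac23\int_0^\infty b(z)\cosh\frac z6\,dz+\int_0^\infty a(z)\cosh\frac z3\,dz.$$

Expand $b(z)=\sum_{j\ge1}ze^{-jz}$ and $a(z)=\sum_{j\ge1}jz^2e^{-jz}$. In each integral the $j$th term is at most $j^{-2}$ times the first. The two integrals are therefore at most

$$\frac{\pi^2}{12}\Big[\big(\tfrac65\big)^2+\big(\tfrac67\big)^2\Big]<1.8\qquad\text{and}\qquad\frac{\pi^2}6\Big[\big(\tfrac32\big)^3+\big(\tfrac34\big)^3\Big]<6.3.$$

Finally $\frac23(1.8)+6.3<8$. ∎

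*Proof of Theorem 3.* Since $1/F_i(r)-1\le1/(w_ir)$, Lemmas 4 and 5 give

$$w_i^2\big(v_i(n)-1\big)\le w_iW\,\frac{1+8/g^2}{k+1-g}.$$

By the choice of $g$,

$$\frac{k+1-g}{1+8/g^2}\ge(k-2k^{1/3})(1-2k^{-2/3})\ge k-4k^{1/3}.$$

The $Y_i(n)$ are uncorrelated, so we may sum over $i\in\mathcal A$. ∎

## 4 Lower bounds

From here on the stream is steady and $k$ is large. Let $q=k/N$, and let $\mathcal P=\{i:U_i<q\}$ be the independent sample that uses the whole budget in expectation.

### 4.1 Basic overview

Informally, an accurate sampler has $p_i(n)$ close to $q$, so its sample is close to $\mathcal P$. While $\mu$ members of $\mathcal P$ arrive, the number that expire differs from $\mu$ by about $\sqrt\mu$. The sampler must absorb this imbalance either with spare slots or by departing from $\mathcal P$.

A sampler with $g$ spare slots runs out when $\mu\approx g^2$. It must then move its thresholds by a relative amount $1/g$, which costs $k/g^2$ items. Balancing $g$ against $k/g^2$ gives the cube root. The logarithm appears because a sampler that keeps its memory nearly full pays a constant at every scale of $\mu$.

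### 4.2 Comparison with an independent sample

Let $f(p)=(p-q)^2/p$, $\varepsilon_i(n)=\mathbb Ef(p_i(n))$ and $d_i(n)=\mathbb E|p_i(n)-q|$. Expanding $f$ gives

$$\sum_{i\in\mathcal W_n}\varepsilon_i(n)=\mathbb E|S_n|-2k+q^2\sum_{i\in\mathcal W_n}v_i(n).\tag{4}$$

The theorems of this section are trivial when $L_{\rm avg}>k/2$, so assume $L_{\rm avg}\le k/2$. Then (4) yields

$$\sum_{i\in\mathcal W_n}\varepsilon_i(n)\le\frac{k^2}{k-L_{\rm avg}}-k\le2L_{\rm avg}.\tag{5}$$

Since $p_i(n)$ is independent of $U_i$, we have $\mathbb P(i\in S_n\triangle\mathcal P)=d_i(n)$. Cauchy–Schwarz gives $d_i^2\le\varepsilon_i\,\mathbb Ep_i\le\varepsilon_i(q+d_i)$. Together with $\sum_i\mathbb Ep_i\le k$, this implies

$$d_i(n)\le\sqrt{q\,\varepsilon_i(n)}+\varepsilon_i(n),\qquad\sum_{i\in\mathcal W_n}d_i(n)\le\sqrt{2kL_{\rm avg}}.\tag{6}$$

**Lemma 6.** *Let $n\ge N$ and $1/q\le m\le N$. Let $A$ be the oldest $m$ items of $\mathcal W_n$, and $B$ the newest $m$ items of $\mathcal W_{n+m}$. Any random sets $S\subseteq M_n$ and $S'\subseteq M_{n+m}$ satisfy*

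$$\tfrac14\sqrt{qm}\le\big(k-\mathbb E|S'|\big)+\mathbb E|(S\triangle\mathcal P)\cap A|+\mathbb E|(S'\triangle\mathcal P)\cap B|.$$

*Proof.* The sets $S\cap A$ and $S'\setminus B$ are disjoint subsets of $M_n$. Hence $|S\cap A|-|S'\cap B|\le k-|S'|$. With $Z=|\mathcal P\cap A|-|\mathcal P\cap B|$, it follows that

$$Z_+\le(k-|S'|)+|(S\triangle\mathcal P)\cap A|+|(S'\triangle\mathcal P)\cap B|.$$

Now $Z$ is a sum of $m$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $s^2=2mq(1-q)\ge qm\ge1$, and $\mathbb EZ^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|Z|\ge s^3/(\mathbb EZ^4)^{1/2}\ge s/2$. By symmetry, $\mathbb EZ_+\ge s/4$. ∎

### 4.3 The average item

**Theorem 7.** *Every threshold sampler has $L_{\rm avg}=\Omega(\log k)$.*

*Proof.* Write $L=L_{\rm avg}$. Apply Lemma 6 to $S_n$ and $S_{n+m}$. By (1), (5) and (6),

$$\tfrac14\sqrt m\le\frac{5L}{\sqrt q}+\sum_{i\in A}\sqrt{\varepsilon_i(n)}+\sum_{i\in B}\sqrt{\varepsilon_i(n+m)}.\tag{7}$$

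For $1\le j\le N$, average $\sqrt{\varepsilon_{n-N+j}(n)}$ over $N\le n\le n'$. These averages are bounded, so along some sequence $n'\to\infty$ they all converge, say to $x_j$. Jensen's inequality and (5) give $\sum_jx_j^2\le2L$. Put $z_j=x_j+x_{N+1-j}$, so that $\sum_jz_j^2\le8L$.

Average (7) along the same sequence. The shift by $m$ does not affect the limits. With $m_0=\lceil(1600L^2+1)/q\rceil$, we obtain

$$\frac1m\sum_{j\le m}z_j\ge\frac1{8\sqrt m}\qquad(m_0\le m\le N).$$

Hardy's inequality [9, Theorem 326] states that $\sum_m(m^{-1}\sum_{j\le m}z_j)^2\le4\sum_jz_j^2$ for nonnegative $z_j$. Hence $\ln(N/m_0)\le2048L$, which also holds trivially if $m_0>N$. So $\ln k\le2048L+\ln(1600L^2+2)$. ∎

In particular $L_{\max}\ge L_{\rm avg}\ge1$ for large $k$.

### 4.4 The worst item

Let $K=\{i:i\in S_{i+N-1}\}$ be the set of items that are sampled at their last step. These items occupy memory throughout their lives. Together with (1), this gives

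$$K\cap\mathcal W_n\subseteq M_n,\qquad\mathbb E|K\cap\mathcal W_n|\ge k-L_{\max}\qquad(n\ge N).\tag{8}$$

**Lemma 8.** *If $\mathbb E|(K\triangle\mathcal P)\cap\mathcal W_n|\le D$ for all $n\ge N$, then $L_{\max}(L_{\max}+D)\ge k/130$.*

*Proof.* Write $L=L_{\max}\ge1$. We may assume $65L^2\le k$. Take $m=\lceil64L^2/q\rceil$, so that $64L^2\le qm\le65L^2$ and $m\le N$.

Apply Lemma 6 to $K\cap\mathcal W_n$ and $K\cap\mathcal W_{n+m}$, and average over $N\le n<2N$. As $n$ varies, the $j$th item of $A$ ranges over one full window, and so does the $j$th item of $B$. Therefore

$$2L\le\tfrac14\sqrt{qm}\le L+\frac{2mD}N\le L+\frac{130L^2D}k.$$

This gives $LD\ge k/130$. ∎

**Theorem 9.** *Every threshold sampler has $L_{\rm avg}L_{\max}^2=\Omega(k)$.*

*Proof.* Both $S_n$ and $K\cap\mathcal W_n$ lie in $M_n$ and have expected size at least $k-L_{\max}$. Their symmetric difference thus has expected size at most $2L_{\max}$. By (6), Lemma 8 applies with $D=2L_{\max}+\sqrt{2kL_{\rm avg}}$, and

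$$3L_{\max}^2+L_{\max}\sqrt{2kL_{\rm avg}}\ge k/130.$$

One of the two terms is at least $k/260$. Since $L_{\rm avg}\ge1$, either case gives the result. ∎

Theorems 7 and 9 prove Theorem 1(i).

### 4.5 Existing samplers

The schemes of [8] and [15] share two features. They aim to return the items below one threshold common to the window, and their sketch evicts the largest stored priority on overflow. Either feature alone forces a square root loss.

**Theorem 10.** *Consider a threshold sampler with uniform priorities.*

*(a) If each $S_n$ consists of all items of $\mathcal W_n$ below some common threshold, then $L_{\rm avg}=\Omega(\sqrt k)$.*

*(b) If the sets $M_n$ are those of the G&L sketch, then $L_{\max}=\Omega(\sqrt k)$, whatever the thresholds.*

*Proof.* (a) Let $S_n^*$ be the $k$ items of $\mathcal W_n$ with the smallest priorities. Then $S_n\subseteq S_n^*$ and $\mathbb E|S_n^*\setminus S_n|\le L_{\rm avg}$. By symmetry, each item of the window lies in $S_n^*\triangle\mathcal P$ with probability $\mathbb E|k-\mathrm{Bin}(N,q)|/N\le\sqrt k/N$. Lemma 6 gives

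$$\tfrac14\sqrt{qm}\le3L_{\rm avg}+2m\sqrt k/N.$$

Taking $m=\lceil N/256\rceil$ gives $3L_{\rm avg}\ge\sqrt k/128-o(1)$.

(b) Let $\beta(\theta)=\mathbb E(k-\mathrm{Bin}(N,\theta))_+$. By symmetry,

$$\mathbb P\big(U_j>\theta\text{ and }j\in S^*_{j+N-1}\big)=\beta(\theta)/N.\tag{9}$$

While the sketch holds $j$, it evicts no item of smaller priority. So $j\in K$ implies $j\in S^*_{j+N-1}$. By (8) and (9),

$$\mathbb E|(K\triangle\mathcal P)\cap\mathcal W_n|=2\,\mathbb E|(K\setminus\mathcal P)\cap\mathcal W_n|+k-\mathbb E|K\cap\mathcal W_n|\le2\beta(q)+L_{\max}.$$

Since $2\beta(q)\le\sqrt k$, Lemma 8 gives $L_{\max}(2L_{\max}+\sqrt k)\ge k/130$. ∎

## 5 Attaining the trade-off

Without a cap, the sampler may spend its spare slots on a few recent items with very large thresholds. The cap spreads those slots over more items. Fix an integer $g\in[k^{1/3},\sqrt k]$ and run the sampler of Section 3 with

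$$\eta=\frac{2\ln k}g,\qquad\kappa=q(1+\eta).$$

This choice uses the value of $N$. At most one item expires per step, so $|S_n|=|M_n|=k$ for all $n\ge N$. Also $R_j\ge U_j$, so only Rule A is used while an item with $U_j>\kappa$ is stored.

We first show that large thresholds are rare.

**Lemma 11.** *Let $n\ge N$ and $\theta=q(1+\delta)<1$, where $\delta\ge2\eta$. Then*

$$\sum_{i\in\mathcal W_n}\mathbb E\big(p_i(n)-\theta\big)_+\le\frac{3(1+\delta)}\delta.$$

*Proof.* Call item $j$ *low* if $U_j\le\theta$. The left side equals $\mathbb EJ$, where $J$ counts the items of $M_n$ that are not low. Put $\theta'=q(1+\delta/2)\ge\kappa$.

If no low item is evicted during steps $(n-N,n]$, then all low items of the window are stored. In that case $J\le(k-|\{j\in\mathcal W_n:U_j\le\theta'\}|)_+$, a quantity with mean $\beta(\theta')$.

Otherwise, let $n-m$ be the last step at which a low item is evicted, where $0\le m<N$. Just after that step all $k$ stored items are low. Later low arrivals are all kept, and low items leave only by expiring. Hence

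$$J\le\big|K\cap(n-N-m,\,n-N]\big|-\big|\{j\in(n-m,n]:U_j\le\theta\}\big|.$$

An item $j\in K$ with $U_j>\theta'$ forces Rule A throughout its life, so it lies in $S^*_{j+N-1}$. By (9), the expected number of such items in $(n-2N,n-N]$ is at most $\beta(\theta')$. Combining the two cases,

$$\mathbb EJ\le2\beta(\theta')+\mathbb E\max_{0\le m<N}\sum_{l=0}^{m-1}\big[1(U_{n-N-l}\le\theta')-1(U_{n-l}\le\theta)\big],$$

where nonpositive indices are given fresh uniform variables.

The summands are i.i.d. with mean $-q\delta/2$ and variance at most $2\theta$. Kingman's inequality [11] states that a random walk whose steps have mean $-\mu<0$ and variance $s^2$ has expected supremum at most $s^2/(2\mu)$. So the last term is at most $2(1+\delta)/\delta$.

Finally, apply $(z-r)_+\le z^2/(4r)$ with $z=N\theta'-\mathrm{Bin}(N,\theta')$ and $r=k\delta/2$. This gives $2\beta(\theta')\le(1+\delta/2)/\delta$. ∎

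*Proof of Theorem 1(ii).* Let $\rho_0=(k+1-g)/N$, $Q'=\min(Q,1+\eta)$ and $\underline p=1-e^{-\rho_0Q'}$. Note that $\rho_0\le q\le1/k$. By Lemma 4, every $p_i(n)$ is stochastically at least $\underline p$. Lemma 5 gives $\mathbb E[1/Q']\le1+8/g^2+1/k$. Since $1/\underline p\le1+1/(\rho_0Q')$,

$$N\,\mathbb E\underline p\ge\frac N{\mathbb E[1/\underline p]}\ge\frac{k+1-g}{1+8/g^2+2/k}\ge k-10g.\tag{10}$$

This proves $L_{\max}\le10g$.

Because $|S_n|=k$, equation (4) gives $N^2/\sum_iv_i(n)=k^2/(k+\sum_i\varepsilon_i(n))$. Hence $L_{\rm avg}\le\sup_n\sum_i\varepsilon_i(n)$, and it remains to bound this sum.

Let $\theta_1=q(1+2\eta)$. Convexity of $f$ gives, for $\underline p\le p\le1$,

$$f(p)\le f(\underline p)+f'(\theta_1)(p-\underline p)+\int_{\theta_1}^1f''(\theta)(p-\theta)_+\,d\theta.$$

Couple each $p_i(n)$ with a copy of $\underline p$ lying below it, take expectations, and sum over the window. We bound the three resulting terms in turn.

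For the first term, write $\underline p=q\alpha Q'$. Since $\rho_0Q'\le2/k$, we have $1-g/k\le\alpha\le1$. Therefore

$$\frac{f(\underline p)}q=\frac{(\alpha Q'-1)^2}{\alpha Q'}\le\frac{4(Q-1)^2}Q+\frac{4g^2}{k^2Q'}.$$

Lemma 5 gives $\mathbb E[(Q-1)^2/Q]\le9/g^2$. So the first term is at most $36k/g^2+8g^2/k\le44k/g^2$.

For the second term, $f'(\theta_1)=1-(1+2\eta)^{-2}\le4\eta$. By (10), $\sum_i\mathbb E(p_i(n)-\underline p)=k-N\,\mathbb E\underline p\le10g$. So this term is at most $40g\eta=80\ln k$.

For the third term, the substitution $\theta=q(1+\delta)$ gives $f''(\theta)\,d\theta=2(1+\delta)^{-3}d\delta$. By Lemma 11, this term is at most

$$\int_{2\eta}^\infty\frac{6\,d\delta}{\delta(1+\delta)^2}\le6\ln\Big(1+\frac1{2\eta}\Big)=O(\log k).$$

Adding the three bounds gives $L_{\rm avg}=O(k/g^2+\log k)$. ∎

## 6 Future work and conclusion

We have determined how far adaptive threshold sampling can be improved in a sliding window. The best effective sample size is $k-\Theta(k^{1/3})$ for the worst item and $k-\Theta(\log k)$ for the average item. On the steady stream, the two losses of any threshold sampler are matched simultaneously, up to constant factors, by a densest-run sampler.

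The lower bounds concern threshold samplers with HT weights. Other designs can avoid them by giving up the estimators of independent sampling. For example, keeping one item from each block of $\lceil N/(k-1)\rceil$ arrivals loses only $O(1)$ items, but never observes two items of the same block together.

Three questions remain. We have not determined the leading constant of the $k^{1/3}$ term, and our comparison with earlier samplers is asymptotic. A direct search for the densest run takes $O(k^2)$ time per overflow, and a faster data structure would be useful. Finally, Theorem 3 needs no knowledge of the stream, while the cap in Section 5 uses the arrival rate. It would be interesting to attain the whole trade-off without that knowledge.
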